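# Regular inference is complete for nondeterministic linear time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regular inference asks for a smallest deterministic finite automaton consistent with a sample of labeled words. Vertex coloring reduces to it in linear time, and this has been taken as evidence that the two problems are equally hard.

We determine how far that reduction can be extended. When the alphabet is part of the input, the decision version of regular inference is complete for NLIN, linear time on nondeterministic random access machines, even for words of length at most four. Over a two-letter alphabet, with words of logarithmic length, it remains NLIN-hard under reductions that are linear in the bit length. It follows unconditionally that no deterministic multitape Turing machine solves binary regular inference in linear time.

We also show that samples of total length $s$ whose words have length at most three can be solved in time $2^{O(s)}$. The same bound for length four, or a polynomial-time translation into coloring instances with $O(s)$ vertices, would give a deterministic simulation of nondeterministic Turing machine time $t$ in time $2^{O(t/\log t)}$.

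*Keywords:* Grammar induction, automata induction, vertex coloring, linear-time reductions, lower bounds

## 1. Introduction

Given positive and negative example words, the regular inference problem asks for a deterministic finite automaton (DFA) that classifies them correctly with as few states as possible. Its NP-hardness goes back to Gold [11] and Angluin [2]; see [15] for a proof for DFAs over a binary alphabet. The problem is also hard to approximate [6, 18].

Coste and Nicolas [9] proposed to treat the states of the automaton as colors. Costa Florêncio and Verwer [8] turned this into a complete translation: a sample of total length $s$ and a bound $k$ on the number of states yield a coloring instance with $O(sk^2)$ vertices. In the opposite direction they gave a linear-time reduction, which uses words of length two over an alphabet that grows with the graph [8, Proposition 11]. They concluded that the two problems have very similar complexity. Coloring has also been reduced to restricted binary samples [10], with at least quadratic growth in size.

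In this paper we ask which problems besides coloring reduce to regular inference in linear time. The answer is exactly the class NLIN of problems solvable in linear time on a nondeterministic random access machine (RAM), and words of length four suffice (Theorem 14). Every problem in NLIN also reduces to regular inference over a binary alphabet, in time linear in the bit length (Theorem 10).

The class NLIN contains all of Karp's 21 problems. Only a few natural problems are known to be complete for it, and satisfiability is believed not to be one of them; see [7]. Our reductions therefore have consequences that NP-hardness does not provide.

First, binary regular inference cannot be solved in linear time on a deterministic multitape Turing machine (Corollary 16). This requires no complexity assumption and no restriction on space. We know of no earlier bound of this kind for regular inference, and of none for vertex coloring.

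Second, a linear translation back to coloring would speed up all nondeterministic computation. Even a polynomial-time translation with $o(s\sqrt{\log s})$ vertices would improve the recent simulation of nondeterministic Turing machines by Strassle and Subercaseaux [19] (Corollary 17). This obstacle appears at word length four: for length three we give a $2^{O(s)}$ algorithm (Theorem 15).

The closest earlier result is due to Grandjean [12, 13]. He proved NLIN-completeness, and the resulting Turing machine lower bound, for the reduction of *arbitrary* incompletely specified automata. We follow his route from hardness to a lower bound. However, in an arbitrary partial automaton two transitions can be given the same target, so an equation can simply be written down. A sample describes a *tree*, in which no two transitions have the same target, and each labeled word prescribes just one bit. Our main task is to enforce equations between states, each worth logarithmically many bits, with an amortized constant number of words per equation.

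Section 2 fixes the machine models and a normal form for NLIN. Section 3 contains the encoding of equations. It is applied to binary samples in Section 4 and to words of length four in Section 5. Section 6 treats length three, Section 7 derives the bounds, and Section 8 lists open questions.

## 2. Background and notation

We write $[n]=\{0,\dots,n-1\}$. Logarithms are binary. Products of maps are read from left to right, so $q\cdot fg=g(f(q))$.

### 2.1. Regular inference

A *sample* $S=(S_+,S_-)$ consists of two disjoint finite sets of words, whose total length is denoted by $\|S\|$. A DFA is *consistent* with $S$ if it accepts all words in $S_+$ and none in $S_-$.

**Definition 1** *The problem* RI *is to decide, given $S$ and $k$, whether some DFA with at most $k$ states is consistent with $S$. In* binary RI *the alphabet is $\{a,b\}$.*

We take DFAs to be complete. The hardness proofs also apply to the partial DFAs of [8], since the transitions they need to be defined lie on positive words.

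An instance is written as $k$ followed by a list of labeled words, in any order and possibly with repetitions. On a Turing machine, $k$ and the letters are written in binary. On a RAM, each letter, label and separator is one integer, and the list is padded until its length exceeds its largest entry. If the letters are numbered consecutively and $k\le\|S\|+1$, a list without repetitions has length $O(\|S\|)$.

### 2.2. Nondeterministic linear time

A *structure of size $n$* is a map $f:[n]\to[n]$, that is, a list of $n$ integers below $n$. A set of structures belongs to NLIN if a nondeterministic RAM accepts it in $O(n)$ steps, using addresses and register contents of magnitude $O(n)$.

On a Turing machine a structure occupies $\Theta(n\log n)$ cells, so linear time means $O(n\log n)$ steps. All our Turing machines have several tapes, and DTIME and NTIME refer to such machines. We use the following known results.

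**Theorem 2** (Grandjean and Olive [14]; the case $s=1$, $r=0$ of [7, Theorem 1]) *For every $P\in\mathrm{NLIN}$ there is a quantifier-free formula $\psi(x)$ such that*
$$f\in P\iff([n],f,\mathrm{succ},0)\models\exists\bar g\,\forall x\,\psi(x).$$
*Here $\bar g$ is a list of function and relation symbols of arity at most one, and $\mathrm{succ}(x)=\min(x+1,n-1)$.*

We assume $n\ge2$ throughout. All symbols in $\bar g$ can then be taken to be unary functions: replace a constant $c$ by $c(0)$, an atom $R(t)$ by $R(t)=0$, and a nullary atom $R$ by $R(0)=0$.

**Theorem 3**

1. (Grandjean [12, 13]) *For every language $L\in\mathrm{NTIME}(O(N))$ there are $P\in\mathrm{NLIN}$ and a linear-time Turing machine that maps each word of length $N$ to a structure of size $O(N/\log N)$, which is in $P$ if and only if the word is in $L$.*
2. (Paul, Pippenger, Szemerédi and Trotter [17]) $\mathrm{NTIME}(O(N))\ne\mathrm{DTIME}(O(N))$.

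In the first statement, the word is cut into blocks of $\Theta(\log N)$ symbols, and the RAM simulates that many steps by one table lookup.

### 2.3. A normal form

Given $n$, let $D$ be the least power of two with $D^9\ge n$, and let $U=[D^9]$. Thus $|U|=\Theta(n)$. The elements of $[D]$ are called *digits*. We write $q_r$ for the coefficient of $D^r$ in the base-$D$ expansion of $q$.

**Lemma 4** *For every $P\in\mathrm{NLIN}$ there is a fixed finite system of equations of the form $fg=h$, whose symbols are divided into given and unknown ones, with the following property. From a structure of size $n$, a Turing machine computes in $O(n\log n)$ steps tables of maps $U\to U$ for the given symbols, such that the system has a solution in maps $U\to U$ if and only if the structure is in $P$.*

*Proof.* Let $\rho(q)=q$ for $q<n$ and $\rho(q)=0$ otherwise. The given maps are:

- the identity $\mathrm{id}$, the map $\rho$, and the constant maps $\mathbf 0$ and $\mathbf 1$;
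- the input map and $\mathrm{succ}$, both extended by zero outside $[n]$;
- the digit maps $\pi_r(q)=q_r$;
- the map $\mathrm{eq}$, with value 1 if $q_0=q_1$ and 0 otherwise;
- the map $\mathrm{nand}$, with value 0 if $q_0=q_1=1$ and 1 otherwise.

Their tables are written with a binary counter and a scan of the input.

Take $\psi$ and $\bar g$ from Theorem 2. For each $g$ in $\bar g$ impose $g\rho=g$, which says that $g$ has values in $[n]$. To each term $t$ of $\psi$ we attach a map $v_t$, by taking $v_x=\rho$ and $v_0=\mathbf 0$ and imposing $v_tg=v_{g(t)}$. Then $v_t(q)$ is the value of $t$ at $x=\rho(q)$.

Suppose that $u$ and $u'$ take only digits as values. The equations $p\pi_0=u$ and $p\pi_1=u'$ have a solution $p$. For every solution, $p\,\mathrm{eq}$ is the pointwise truth value of $u=u'$. If $u$ and $u'$ are Boolean, then $p\,\mathrm{nand}$ is their pointwise NAND.

Starting from the maps $v_t\pi_r$, a fixed number of equations therefore defines the truth value of each atom, and then the truth value $v_\psi$ of $\psi$. Finally, impose $v_\psi\,\mathrm{id}=\mathbf 1$. □

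## 3. Encoding equations by one-bit tests

We first work with an intermediate problem in which the states are known and each constraint observes one bit. Let $Q=[D^e]$ and $K=|Q|$, where $e$ is 8 or 9.

**Definition 5** *A* test system *over $Q$ has point variables, which range over $Q$; map variables, which range over maps $Q\to Q$; and set variables, which range over subsets of $[D]$. It consists of* tests
$$x\cdot w\in Z\qquad\text{or}\qquad x\cdot w\in\overline Z .$$
*Here $x$ is an element of $Q$ or a point variable, $w$ is a possibly empty word of map variables, $Z$ is a set variable, and $\overline Z=[D]\setminus Z$. The* depth *of the system is the largest length of a word $w$.*

Both kinds of test assert that $x\cdot w$ is a digit. We require that no two tests differ only in the bar, and that $x\in[D]$ whenever $x$ is an element of $Q$ and $w$ is empty. These requirements will keep positive and negative words disjoint, and they are immediate for the systems below.

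All our systems contain the following $O(K)$ *basic tests*. For each digit $c$ there is a set variable $I_c$, with tests $c\in I_c$ and $c'\in\overline{I_c}$ for the digits $c'\ne c$. Hence $I_c=\{c\}$, and we abbreviate $x\cdot w\in I_c$ to $x\cdot w=c$. For each $r<e$ there is a map variable $\pi_r$, with tests $q\cdot\pi_r=q_r$ for all $q\in Q$.

A *known* value is now easy to prescribe. The $e$ tests
$$q\cdot f\pi_r=q'_r\qquad(r<e)\tag{1}$$
say that $f(q)=q'$.

Equating two *unknown* values is harder, because comparing them bit by bit would cost a logarithmic factor. Instead we let the solution sort the arguments by value, so that long blocks of arguments can share one unknown singleton set. Guessing a sorted order is a familiar way to verify RAM computations; see, e.g., [7].

**Lemma 6** *Let $X=[D^m]$ with $7\le m\le e$, and let $w,w'$ be words of map variables. There is a set of $O(|X|)$ tests, of depth at most $\max(1,|w|,|w'|)$, such that an assignment satisfying the basic tests extends to a solution of these tests if and only if*
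$$q\cdot w=q\cdot w'\in[D]\qquad\text{for all }q\in X.\tag{2}$$
*The tests use $O(|X|)$ new point variables, $O(1)$ new map variables and $O(|X|/D)$ new set variables.*

*Proof.* Partition $X$ into *blocks*. The first $D^4$ elements form singleton blocks, and the others form consecutive intervals of length $D^3$. Since $m\ge7$, there are at most $2D^{m-3}$ blocks. We use three groups of tests.

1. Introduce point variables $x_p$ for $p\in X$ and map variables $h_0,\dots,h_{m-1}$. For every $p$ require
$$x_p\cdot h_r=p_r\quad(r<m),\qquad x_p\cdot\pi_r=0\quad(m\le r<e).$$
2. For each block $B$ introduce a set variable $Z_B$, point variables $y_{B,i}$ for $1\le i<D$, and set variables $Y_{B,i,j}$ for $1\le i<j<D$. Require
$$y_{B,i}\in\overline{Z_B},\qquad y_{B,i}\in Y_{B,i,j},\qquad y_{B,j}\in\overline{Y_{B,i,j}}.$$
3. For each block $B$ and each $p\in B$ require
$$x_p\cdot w\in Z_B,\qquad x_p\cdot w'\in Z_B.$$

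The second group has $O(D^{m-3}D^2)=O(|X|/D)$ tests and variables, so the size bounds hold.

Suppose that all tests are satisfied. By the first group, $x_p$ lies in $X$ and its value determines $p$. Hence $p\mapsto x_p$ is a permutation of $X$. By the second group, the $y_{B,i}$ are $D-1$ distinct digits outside $Z_B$, so $|Z_B|\le1$. The third group now gives (2).

Conversely, suppose that (2) holds. Divide $X$ into at most $D$ classes according to the value of $q\cdot w$. Cut each class into full pieces of size $D^3$ and a smaller remainder. The remainders have fewer than $D^4$ elements in total, so there are at least $(|X|-D^4)/D^3$ full pieces.

Assign a different full piece to each long block, and assign the $D^4$ elements left over to the singleton blocks. This gives a permutation $p\mapsto x_p$ of $X$ for which $x_p\cdot w$ has a constant value $c_B$ on each block $B$. Put $h_r(x_p)=p_r$ and $Z_B=\{c_B\}$. Let the $y_{B,i}$ enumerate the other digits, and put $Y_{B,i,j}=\{y_{B,i}\}$. All tests are satisfied. □

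We refer to adding these tests, with fresh variables, as *imposing $w=w'$ on $X$*.

The tests are easy to generate. Name the block of $p$ by $(0,p)$ if $p<D^4$, and by $(1,\lfloor p/D^3\rfloor)$ otherwise. Every new variable is then named by a tag from a fixed finite set and a string of digits. At most $m$ digits are needed for a point variable, and at most $m-1$ for a set variable. A fixed nest of counters produces the tests in $O(\log D)$ Turing machine steps each. A RAM needs $O(1)$ steps per test after tabulating digits and their multiples by powers of $D$.

## 4. Samples over a binary alphabet

In this section $e=9$, so $Q=U$ and $K=\Theta(n)$. We first reduce to a fixed alphabet, allowing examples to start in any named state. We then give the states binary names.

### 4.1. A fixed alphabet

**Definition 7** *An* anchored sample *over $Q$ and an alphabet $\Gamma$ is a list of conditions $(q,v,\sigma)\in Q\times\Gamma^*\times\{+,-\}$, no two of which differ only in sign. A* solution *assigns a map $Q\to Q$ to each letter and chooses $F\subseteq Q$ so that, for every condition, $q\cdot v\in F$ if and only if $\sigma=+$.*

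**Lemma 8** *For every $P\in\mathrm{NLIN}$ there is a fixed alphabet $\Gamma$ with the following property. A Turing machine transforms a structure of size $n$, in $O(n\log n)$ steps, into an anchored sample over $Q$ and $\Gamma$ that has a solution if and only if the structure is in $P$. There are $O(n)$ conditions, with words of length $O(\log n)$.*

*Proof.* Regard the symbols of Lemma 4 as map variables. Prescribe the given maps by (1). For each equation $fg=h$ and each $r<9$, impose $fg\pi_r=h\pi_r$ on $Q$. The resulting test system has $O(K)$ tests, depth three and a fixed number of map variables. It is satisfiable exactly when the structure is in $P$.

Its point variables have names $(i,q)$ with $q\in Q$, and its set variables have names $(i,j)$ with $j\in[K/D]$. In both cases $i$ ranges over a fixed set of tags. Let $\Gamma$ consist of the map variables, two letters $\xi_i,\zeta_i$ for each tag, and three letters $\mu,\mathtt0,\mathtt1$. Write $\langle j\rangle$ for the binary expansion of $j$ with exactly $\log(K/D)$ letters, most significant first.

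For each $q\in Q$, include $(q,\mu,+)$ if $q<D$ and $(q,\mu,-)$ otherwise. For a test with point variable $(i,q)$, word $w$ and set variable $(i',j)$, include
$$(q,\ \xi_iw\mu,\ +)\qquad\text{and}\qquad(q,\ \xi_iw\langle j\rangle\zeta_{i'},\ \sigma),$$
where $\sigma=-$ exactly when the test has a bar. If the test starts with an element $q$ of $Q$, omit $\xi_i$. Each condition is written in $O(\log n)$ steps.

Given a solution, assign $q\cdot\xi_i$ to the point variable $(i,q)$, and assign
$$\{c\in[D]: c\cdot\langle j\rangle\zeta_i\in F\}$$
to the set variable $(i,j)$. The conditions ending in $\mu$ show that every tested value is a digit. The other conditions show that it lies on the required side of the set.

Conversely, take a solution of the test system. Let $q\cdot\xi_i$ be the value of the point variable $(i,q)$. Put $F=\{1\}$, and let $\mu$ be the indicator function of $[D]$. Let $\mathtt0$ and $\mathtt1$ act as $q\mapsto2q$ and $q\mapsto2q+1$ modulo $K$. For a digit $c$ we get $c\cdot\langle j\rangle=cK/D+j$, which determines both $c$ and $j$. We may therefore let $\zeta_i$ send this element to 1 if $c$ belongs to the set $(i,j)$, and to 0 otherwise. Choose any unspecified values arbitrarily. All conditions hold. □

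### 4.2. Naming the states

The next step must force $\Theta(K)$ distinct states with only $O(K)$ words of logarithmic length. We arrange the states in cycles, so that one label helps to identify all states on its cycle.

**Lemma 9** *The anchored sample of Lemma 8 can be transformed, in $O(n\log n)$ Turing machine steps, into an instance $(S,k)$ of binary* RI *that is positive if and only if the anchored sample has a solution. The sample $S$ has $O(n)$ words of length $O(\log n)$.*

*Proof.* Add three letters $\omega_0,\omega_1,\#$ to $\Gamma$, and enumerate the result as $\gamma_0,\dots,\gamma_{H-1}$. Here $H\ge5$ is a constant. Let $\kappa$ be the morphism with $\kappa(\gamma_j)=a^jb$. We take $k=HK$.

Let $\ell$ be the least power of two with $\ell\ge2\log K+3$. As $K\ge2^9$, we can write $K=M\ell$ with $M=2^\nu$. For $z\in[M]$ with binary expansion $\beta_1\cdots\beta_\nu$, define
$$u_z=\kappa(\omega_{\beta_1}\cdots\omega_{\beta_\nu}),\qquad c_z=110\,\beta_10\,\beta_20\cdots\beta_\nu0\;0^{\ell-2\nu-3}.$$
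Obtain $C_z\in\{0,1\}^{H\ell}$ from $c_z$ by replacing each bit $\beta$ by $110\beta0^{H-4}$. We regard $c_z$ and $C_z$ as cyclic words, with positions numbered from zero. They have two properties.

- The factor $11$ starts in $C_z$ exactly at the multiples of $H$.
- The $MH\ell=k$ rotations of the words $C_z$ are pairwise different. Indeed, suppose that $C_z$ is the rotation of $C_{z'}$ by $t<H\ell$. By the first property, $H$ divides $t$, so $c_z$ is the rotation of $c_{z'}$ by $t/H$. In these words $11$ starts only at position zero. Thus $t=0$ and $z=z'$.

For $q=z\ell+i$ with $i<\ell$, put $\hat q=u_za^{iH}$. The sample consists of:

1. the words $u_za^t$ for $z\in[M]$ and $t<2H\ell$, positive if bit $t\bmod H\ell$ of $C_z$ is 1 and negative otherwise;
2. the positive words $\hat q\,\kappa(\gamma)$ and $\hat q\,\kappa(\gamma)a$, for $q\in Q$ and $\gamma\in\Gamma$;
3. the word $\hat q\,\kappa(v\#)$ with label $\sigma$, for each condition $(q,v,\sigma)$.

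No word receives both labels. Its prefix through the $\nu$-th $b$ determines $z$, and only words of the first kind have no further $b$. In the other words, the next run of $a$'s has length $iH+j$ with $j<H$. This determines $q$ and the first encoded letter, and later runs determine the later letters. The letter $\#$ distinguishes the third kind from the second.

There are $O(K)$ words, each of length $O(\log K)$. Each is written in $O(\log K)$ steps: we keep $C_z$ on a work tape for the first kind, and convert $i$ to unary by counting down for the others.

Suppose that a DFA with at most $k$ states is consistent with $S$. For $t<H\ell$, let $[z,t]$ be the state reached by $u_za^t$. From this state, the outcomes on $a^0,\dots,a^{H\ell-1}$ spell the rotation of $C_z$ by $t$. The states $[z,t]$ are therefore distinct, and there are no others.

Identify $q=z\ell+i$ with $[z,iH]$. By the first property, $Q$ is exactly the set of states from which both the empty word and $a$ are accepted. The words of the second kind thus force $\kappa(\gamma)$ to map $Q$ into $Q$. Use this map for $\gamma$, and let $F$ be the set of $q\in Q$ from which $\kappa(\#)$ is accepted. The words of the third kind show that this is a solution.

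Conversely, given a solution, take states $[z,t]$ for $z\in[M]$ and $t<H\ell$, with the same identification of $Q$. The start state is $[0,0]$, and $[z,t]$ is accepting when bit $t$ of $C_z$ is 1. The letter $a$ increases $t$ modulo $H\ell$. For $q=z\ell+i$ and $j<H$, the letter $b$ leads from $[z,iH+j]$ to

- the state $q\cdot\gamma_j$, if $\gamma_j\in\Gamma$;
- the state $[(2z+\beta)\bmod M,\,0]$, if $\gamma_j=\omega_\beta$;
- the accepting state $[0,0]$, if $\gamma_j=\#$ and $q\in F$;
- the rejecting state $[0,2]$, if $\gamma_j=\#$ and $q\notin F$.

Then $u_z$ leads to $[z,0]$, and $\kappa(\gamma)$ acts on $Q$ as $\gamma$ does. All three kinds of words are classified correctly. □

Combining Lemmas 8 and 9 gives our first result.

**Theorem 10** *For every $P\in\mathrm{NLIN}$, a deterministic Turing machine transforms a structure of size $n$, in $O(n\log n)$ steps, into an instance of binary* RI *that is positive if and only if the structure is in $P$. The sample has $O(n)$ words, each of length $O(\log n)$.*

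Since vertex coloring is in NLIN, a coloring instance with $m$ vertices and edges in total can in particular be expressed by a binary sample of total length $O(m\log m)$.

## 5. Samples with words of length four

We now allow a large alphabet and make the words short. Distinguishing $K$ states by their binary expansions takes $K\log K$ short words, so we use fewer states and spread each map on $U$ over many letters.

In this section $Q=[D^8]$, $K=D^8$ and $X=[D^7]$. By splitting off leading digits we identify
$$U=[D]\times Q=[D]\times[D]\times X.$$
An element $(i,q)$ lies in *row* $i$ and *column* $q$. A *row map* keeps every element in its row, and a *column map* keeps every element in its column. Let $\theta(i,j,y)=(j,i,y)$.

The following factorization is standard in the theory of switching networks; see [3] for permutations and [5] for general maps. We prove the form we need.

**Lemma 11** *Every map $\varphi:U\to U$ equals $R_0\theta R_1\theta\cdots\theta R_8$ for some row maps $R_0,\dots,R_8$.*

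*Proof.* First let $\varphi$ be a permutation. Form a bipartite multigraph with one edge for each element, joining its row to the row of its image. This graph is $K$-regular, so by König's theorem it splits into perfect matchings indexed by $Q$. Move each element to the column given by its matching, then to its target row, and then to its target column. Thus every permutation is a product of type row, column, row.

For general $\varphi$, begin with a permutation that makes each nonempty preimage $\varphi^{-1}(u)$ an interval of $U$. A row map sends each element to the first element of its interval in its own row. All surviving elements of an interval, except possibly the first, lie in column zero. A column map merges the survivors other than the first.

Each interval now has at most two survivors. Since rows have even length, a permutation can put the two members of every pair into a common row, and a row map merges them. A final permutation takes each survivor to its required value.

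After combining consecutive row maps, this is an alternating product of five row maps and four column maps. If $C$ is a column map, then $\theta C\theta$ is a row map and $C=\theta(\theta C\theta)\theta$. The claim follows. □

**Lemma 12** *For every $P\in\mathrm{NLIN}$, a structure of size $n$ can be transformed into a test system over $Q$, of depth two and with $O(n)$ tests, that is satisfiable if and only if the structure is in $P$. This takes $O(n)$ RAM steps, or $O(n\log n)$ Turing machine steps.*

*Proof.* An *array* is a map $A:U\to[D]$. We represent it by $D$ map variables with $A_i(q)=A(i,q)$. Imposing $A_i=A_i$ on $Q$ forces their values to be digits. A row map $R$ is represented by $D$ map variables with $R(i,q)=(i,R_i(q))$. Using (1), we also prescribe maps $\iota_j$, for $j\in[D]$, with $\iota_j(y)=(j,y)$ for all $y\in X$.

Two relations between arrays can now be expressed by Lemma 6.

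- For $A'=RA$, impose $A'_i=R_iA_i$ on $Q$ for every $i$.
- For $A'=\theta A$, impose $\iota_jA'_i=\iota_iA_j$ on $X$ for all $i,j$.

The first takes $O(D\cdot D^8)$ tests and the second takes $O(D^2\cdot D^7)$. Both have depth two.

Represent each map $g$ of Lemma 4 by its nine digit arrays $g^{(r)}(u)=g(u)_r$. The arrays of the given maps, including $\mathrm{id}$, are prescribed with one test per entry. For each equation $fg=h$ introduce nine new row maps, write $\varphi=R_0\theta\cdots\theta R_8$, and require
$$\varphi\,\mathrm{id}^{(r)}=f^{(r)},\qquad\varphi\,g^{(r)}=h^{(r)}\qquad(r<9).$$
Each requirement is a chain of 17 relations of the two kinds above, with new intermediate arrays. The requirements on the left say that $\varphi=f$, which can always be arranged by Lemma 11. Those on the right then say that $fg=h$.

There are $O(D^9)=O(n)$ tests. They are generated as in Section 3, with outer loops over $i$ or $(i,j)$ and scans of the given tables. Including these indices, each variable is named by a tag and at most nine digits, and hence by an integer of magnitude $O(n)$. □

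**Lemma 13** *A test system over $Q$ of depth two with $\tau$ tests can be transformed into a sample of total length $O(\tau+K\log K)$, with words of length at most four, that has a consistent DFA with at most $K$ states if and only if the system is satisfiable.*

*Proof.* The letters are the elements of $Q$, the variables, a letter $\mu$, and letters $\beta_i$ for $i<\log K$. The sample contains:

1. $q\beta_i$ for all $q$ and $i$, positive exactly when bit $i$ of $q$ is 1;
2. $q\mu$ for all $q$, positive exactly when $q<D$;
3. for each test on $x\cdot w$ and $Z$, the positive word $xw\mu$ and the word $xwZ$, which is negative exactly when the test has a bar.

The requirements following Definition 5 ensure that no word has both labels.

In a consistent DFA with at most $K$ states, the one-letter words $q$ lead to distinct states. We can thus identify the state set with $Q$. Interpret a point variable as the state to which it leads from the start state, and a map variable as its transition map. Interpret $Z$ as the set of digits from which the letter $Z$ is accepted. The words ending in $\mu$ force each tested value to be a digit, so every test holds.

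Conversely, given a solution, take the state set $Q$ with start state 0 and with 1 as the only accepting state. Let elements of $Q$ and point variables act as the corresponding constant maps, and let map variables act as their values. Let $Z$ and $\mu$ act as the indicator functions of $Z$ and $[D]$, and let $\beta_i$ extract bit $i$. This DFA is consistent. □

**Theorem 14** *With the alphabet as part of the input,* RI *is* NLIN*-complete, even for words of length at most four. The reductions map structures of size $n$ to instances of size $O(n)$, in $O(n)$ RAM steps or $O(n\log n)$ Turing machine steps. Consequently, a set of structures reduces to* RI *in linear RAM time if and only if it is in* NLIN.

*Proof.* Hardness follows from Lemmas 12 and 13. The latter rewrites the tests one at a time, and $K\log K=O(D^9)$.

For membership, guess a state in $[k]$ for every position of every word, using state 0 at the beginning of each word. Distribute the letter occurrences into one list per letter. For each list, use an array indexed by states to check that equal source states have equal target states, and then clear the entries used. Finally, check that no state ends both a positive and a negative word. This takes linear time. The checks succeed exactly when the guesses extend to a consistent DFA.

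The last assertion follows because NLIN is closed under linear-time RAM reductions. □

## 6. Samples with words of length three

A graph with $v$ vertices can be optimally colored in time $2^vv^{O(1)}$, whatever the number of colors [4]. For regular inference, trying all assignments of states to prefixes takes $2^{O(s\log s)}$ time. We show that the logarithm can be removed for words of length at most three.

The idea is to guess only whether each transition ends in an accepting state, in the manner of color-coding [1]. We use the universal sets of Naor, Schulman and Srinivasan [16]: for $t\le N$, one can construct in time $2^{O(t)}N^{O(1)}$ a family of binary vectors of length $N$ that exhibits every pattern on every set of $t$ positions.

**Theorem 15** *Let all words of $S$ have length at most three, and let $s=\|S\|$. Over any alphabet, a smallest consistent DFA can be found deterministically in time $2^{O(s)}$.*

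*Proof.* We may assume that both labels occur and that every letter of the alphabet $\Sigma$ is used. We try $k=2,\dots,s+1$, with state set $[k]$ and start state 0.

Enumerate the subsets $\Sigma_0\subseteq\Sigma$, as candidates for the letters that loop at the start state. Delete from each word its longest prefix in $\Sigma_0^*$. Let $S'$ be the resulting list of labeled words, and let $\Sigma_1$ be the set of their first letters. Note that $\Sigma_0\cap\Sigma_1=\emptyset$.

A *table* is a map $T:[k]\times(\Sigma\cup\{\epsilon\})\to\{+,-\}$. The table of a DFA records, for each pair $(q,x)$, whether $x$ is accepted from $q$. Call a table *admissible* if both signs occur among the $T(q,\epsilon)$, if $T(0,x)=T(0,\epsilon)$ for all $x\in\Sigma_0$, and if every empty word in $S'$ has label $T(0,\epsilon)$.

Say that a set $C\subseteq\Sigma_1$ *fits* a state $q\ne0$ if:

1. $T(0,x)=T(q,\epsilon)$ for all $x\in C$;
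2. every word $xy$ of $S'$ with $x\in C$ and $y\in\Sigma\cup\{\epsilon\}$ has label $T(q,y)$;
3. for each letter $y$ such that $S'$ has a three-letter word $xyz$ with $x\in C$, there is a state $r$ such that $T(r,\epsilon)=T(q,y)$ and every such word $xyz$ has label $T(r,z)$.

Suppose that $T$ is admissible and that $\Sigma_1$ is partitioned into possibly empty sets $C_1,\dots,C_{k-1}$, with $C_q$ fitting $q$. Make $q$ accepting when $T(q,\epsilon)=+$. From state 0, let the letters of $\Sigma_0$ loop and let the letters of $C_q$ lead to $q$. From $q\ne0$, send each letter $y$ of condition 3 to its state $r$. Send every remaining transition $(q,x)$ to any state $r$ with $T(r,\epsilon)=T(q,x)$. No transition is defined twice, and the table of this DFA is $T$. It is therefore consistent with $S'$, and hence with $S$.

Conversely, a consistent DFA with $k$ states supplies a set $\Sigma_0$, an admissible table and such a partition, with its own transitions as witnesses in condition 3. Verifying this reads only the $k$ entries $T(q,\epsilon)$, the $|\Sigma|$ entries $T(0,x)$, and at most one further entry per letter occurrence in $S'$. These are at most $3s+1$ entries, and any table that agrees on them works equally well.

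It thus suffices to try the tables of a universal set with $N=k(|\Sigma|+1)$ and $t=\min(N,3s+1)$. For a fixed table, whether a set fits a state is decidable in polynomial time. A partition is found by computing, for $q=1,\dots,k-1$ in turn, the subsets of $\Sigma_1$ that can be distributed over the states $1,\dots,q$. This takes $3^{|\Sigma_1|}s^{O(1)}$ time. The total time is $2^{O(s)}$. □

## 7. Bounds

We begin with the unconditional bound.

**Corollary 16** *No deterministic multitape Turing machine decides binary* RI *in time linear in the length of its input. The same holds for* RI *with words of length at most four over an alphabet given in the input.*

*Proof.* Let $L\in\mathrm{NTIME}(O(N))$. By Theorem 3, a word of length $N$ becomes a structure of size $n=O(N/\log N)$ in linear time. Theorem 10 or Theorem 14 turns this into an equivalent instance of the problem in question, in $O(n\log n)=O(N)$ steps. A linear-time algorithm for that problem would decide $L$ in linear time, contradicting the second part of Theorem 3. □

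The bound also applies to computing the size of a smallest consistent DFA, since that size can be compared with $k$. Because the reduction is linear, stronger deterministic lower bounds for $\mathrm{NTIME}(O(N))$ would transfer in the same way.

We now return to translations into vertex coloring. The next result places no restriction on how the graph represents the automaton, or on the number of colors.

**Corollary 17** *Write $s=\|S\|$, and let the alphabet be part of the input.*

1. *The following are equivalent:* RI *is decidable in time $2^{O(s)}$;* RI *with words of length at most four is decidable in time $2^{O(s)}$; every problem in* NLIN *is decidable in time $2^{O(n)}$.*
2. *Let $g\ge1$ be nondecreasing. Suppose that* RI *with words of length at most four is decidable in time $2^{O(s\,g(s))}$, or has a polynomial-time reduction to vertex coloring that produces $O(s\,g(s))$ vertices. Then, for every time-constructible $t(N)\ge N$,*
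$$\mathrm{NTIME}(t)\subseteq\mathrm{DTIME}\bigl(2^{O(t\,g(t)/\log t)}\bigr).$$

*Proof.* The first statement follows from Theorem 14, after numbering the letters consecutively.

For the second, a reduction of the stated size gives an algorithm of the stated running time, by [4]. Pad an input of length $N$ to length $t=t(N)$, so that the nondeterministic computation takes linear time. Theorems 3 and 14 then give an equivalent instance with words of length at most four and $s=O(t/\log t)$. For large $t$ we have $s\le t$, and hence $s\,g(s)=O(t\,g(t)/\log t)$. □

The best general simulation we know of is
$$\mathrm{NTIME}(t)\subseteq\mathrm{DTIME}\bigl(2^{O(t/\sqrt{\log t})}\bigr),$$
due to Strassle and Subercaseaux [19]. Any $g(s)=o(\sqrt{\log s})$ would improve it. A linear-time converse to Proposition 11 of [8] would give $g=1$.

## 8. Conclusions

The linear-time reduction from vertex coloring to regular inference extends to all of NLIN and no further, and words of length four are enough. Hardness persists over a binary alphabet, which excludes linear-time algorithms on multitape Turing machines. We have not proved that regular inference is strictly harder than coloring. We have shown that their equivalence under linear-time reductions would put all of NLIN in deterministic time $2^{O(n)}$.

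Two questions remain open.

**binary samples.** A binary instance of $N$ bits can be packed into $O(N/\log N)$ registers, but checking a guessed automaton letter by letter takes $\Theta(N)$ steps. We do not know whether the packed problem belongs to NLIN. If it is hard for a larger class, a stronger lower bound may follow.

**words of length three.** Our algorithm examines exponentially many tables, so it is not a translation into a single graph. It would be interesting to know whether these samples have a polynomial-time translation into coloring instances with $O(s)$ vertices.
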